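# Minimizing the Probability of Ruin under a General Consumption Ratchet and a General Mortality Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent invests in a Black–Scholes market and consumes at a rate $c(m)$ that is a positive, non-decreasing, locally Lipschitz function of her maximum wealth $m$. She dies at an independent time that may have any distribution with finite mean. We determine her minimum probability of lifetime ruin, both as the limit of a recursion and as the extremal solution of a free-boundary problem, and we prove that an optimal investment strategy exists in the weak sense. If $c(m)/m^q$ is non-decreasing for some $q\in(0,1)$, then it is optimal to decline every raise in consumption from the age beyond which the lifetime density decays at least at an explicit exponential rate. That rate cannot be lowered.

**Journal of Economic Literature Classification:** G11 (primary); C61, D14 (secondary).

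## 1. Introduction

A retiree who raises her spending whenever her wealth sets a record, and never lowers it, faces a choice at each record. She can let wealth grow and accept a permanently higher rate of consumption, or she can withdraw from the market as wealth nears its old maximum. Spending rules of this kind go back to Dybvig (1995). Bayraktar and Young (2008) ask how an agent who follows one should invest to avoid running out of money before she dies. They take the lifetime to be exponential, compute the solution when the maximum is never exceeded, and outline informally how one might treat the remaining case.

With an exponential lifetime, the choice cannot depend on age. Yet one expects age to matter: a young agent may need to reach a self-sustaining level of wealth, while an old one needs only to last a few more years. Age makes the problem three-dimensional. Its Hamilton–Jacobi–Bellman equation is fully non-linear and degenerates on an unknown part of the boundary, and the closed forms of the exponential case are lost.

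We treat the problem in a Black–Scholes market, for every positive, non-decreasing, locally Lipschitz ratchet and every independent lifetime with finite mean. Gompertz laws, life tables, and fixed horizons are all included.

* Theorem 4.2, the main result, determines the minimum probability of ruin and proves that it is attained. Below the current maximum and the safe level, this probability is smooth in age and wealth, even if the lifetime has atoms. The optimal amount in the risky asset has a feedback form and an upper bound that does not depend on mortality.
* Theorem 4.4 gives a first-order equation, valid almost everywhere, that expresses the choice between accepting and declining a raise.
* Theorem 5.1 gives a condition, with a sharp constant, under which it is optimal to decline all raises. For a Gompertz lifetime and a power ratchet, the condition holds beyond an explicit age.

For a general ratchet, our optimal wealth process is a weak solution, and we do not prove that it is unique. For a ratchet with finitely many steps, and in the setting of Theorem 5.1, we construct it path by path.

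Young (2004) solves the ruin problem for constant consumption and a constant hazard rate, and Moore and Young (2006) let the hazard rate vary. Related problems that involve maximum wealth are solved for a constant hazard rate by Chen et al. (2015) and Angoshtari et al. (2016a), and without mortality by Angoshtari et al. (2016b).

We take from Bayraktar and Young (2008) the observation that a ceiling on wealth is dual to a game between a singular controller and a stopper. Bovo and De Angelis (2024) construct saddle points with two moving boundaries for finite-horizon games of this type. Their stopping payoff is a smooth function of time alone, whereas ours depends on the state and may jump in time. Approximating a ratchet by finitely many levels is a device used for dividends by Albrecher et al. (2022).

Section 2 sets up the problem. Section 3 solves it between two consecutive raises, and Section 4 assembles these pieces. Section 5 treats the case in which all raises are declined.

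## 2. Probability of Ruin

Section 2.1 describes the model, and Section 2.2 records two facts about the state-price density.

### 2.1. Financial Market and Probability of Ruin

The riskless asset earns interest at rate $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Set $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. A *wealth process with consumption* $C\ge0$ is a continuous solution, stopped at its first zero $\tau_0$, of
$$dW_s=[rW_s+(\mu-r)\pi_s-C_s]\,ds+\sigma\pi_s\,dB_s. \tag{2.1}$$
Here $\pi$ and $C$ are progressively measurable, and $\pi^2$ and $C$ are locally integrable. We allow any filtered probability space on which $B$ is a Brownian motion.

Let $c:(0,\infty)\to(0,\infty)$ be non-decreasing and locally Lipschitz. Given $0\le w\le m$, a wealth process is *admissible from* $(t,w,m)$ if $W_t=w$ and
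$$C_s=c(M_s),\qquad M_s=\max\Big\{m,\ \sup_{t\le s'\le s}W_{s'}\Big\}.$$

The time of death $\tau_d$ is independent of the filtration and has finite mean. Let $F$ be its distribution function, with $F(\infty)=1$. Write $\bar F=1-F$ and $\omega=\inf\{t:F(t)=1\}\le\infty$. Define
$$V(t,w,m)=\sup \mathbf E\,F(\tau_0), \tag{2.2}$$
with the supremum taken over admissible processes. For an agent alive at time $t<\omega$, the minimum probability that $\tau_0<\tau_d$ is
$$\psi(t,w,m)=\frac{1-V(t,w,m)}{\bar F(t)}.$$

**Remark 2.1.** Let $a(h)=(1-e^{-rh})/r$ and $\bar a(t)=a((\omega-t)^+)$. We call $c(m)\bar a(t)$ the *safe level*. At or above it, $\pi\equiv0$ gives $V=1$. Indeed, if $rw\le c(m)$, then wealth never increases and lasts until $\omega$. If $rw>c(m)$, then wealth never decreases, because states with $rW=c(M)$ are rest points.

### 2.2. The State-Price Density

Let $H_s=\exp\{-(r+\delta)s-\theta B_s\}$, and let $\mathbf Q$ have density $e^{rT}H_T$ on $\mathcal F_T$. For every wealth process, $HW+\int HC\,ds$ is a local martingale up to $\tau_0$. In the Brownian filtration, the converse holds by martingale representation.

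We use the finite mean of $\tau_d$ through the estimate
$$\Lambda:=\mathbf E\int_0^\infty \bar Y_s\,ds<\infty,\qquad \bar Y_s:=\sup_{s'\le s}\bar F(s')\frac{H_s}{H_{s'}}. \tag{2.3}$$
To prove it, split the supremum over the intervals $[j,j+1]$. This bounds $\Lambda$ by $\sum_{j\ge0}\bar F(j)$ times the finite constant $\mathbf E[\sup_{s'\le1}H_{s'}^{-1}\int_0^\infty H_s\,ds]$.

## 3. Solving the Problem between Two Raises

A *rung* is a triple $(\kappa,m,p)$, in which $\kappa,m>0$ and $p:[0,\infty)\to[0,1]$ is continuous and non-decreasing. On a rung, the agent consumes at a rate of at least $\kappa$ and must keep her wealth in $[0,m]$. Ruin at time $s$ pays $F(s)$. Whenever her wealth equals $m$, she may leave the rung and receive $p(s)$. If neither event ever occurs, she receives $1$. The *value of the rung* is her maximum expected payoff.

In Section 3.1, we solve a dual variational inequality. In Section 3.2, we use its solution to construct an optimal strategy.

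### 3.1. A Related Variational Inequality

Define
$$g(t,y)=\max\{F(t),\,p(t)-my\},\qquad \mathcal Au=u_t+\delta y^2u_{yy}-ryu_y-\kappa y.$$
A continuous function $u$ on $[0,\infty)^2$ is a *solution* for the rung if

1. $g\le u\le1$, $u$ is non-decreasing in $t$, and $u$ is convex in $y$ with slopes in $[-m,0]$;
2. the weak derivatives $u_t$ and $u_{yy}$ are bounded on compact subsets of $[0,\infty)\times(0,\infty)$;
3. $\mathcal Au\le0$ a.e. on $\{u_y>-m\}$, and $\mathcal Au\ge0$ a.e. on $\{u>g\}$.

By the first two conditions, $u_y$ is jointly continuous for $y>0$. Because $g$ is upper semicontinuous, both sets in the third condition are open.

To construct a solution, take $0<h<m/\kappa$ and define
$$P\phi(y)=\mathbf E\,\phi(yH_h),\qquad T\phi(y)=P\phi(y)-\kappa hy,\qquad \mathcal E\phi(y)=\inf_{z\ge y}\{\phi(z)+m(z-y)\}.$$
For convex $\phi$ whose slope eventually exceeds $-m$, the function $\mathcal E\phi$ has slope $\max\{\phi',-m\}$ and equals $\phi$ wherever $\phi'\ge-m$. Set $u^h(t,\cdot)=1$ for $t\ge1/h$, and
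$$u^h(t,\cdot)=\max\big\{g(t,\cdot),\ \mathcal ETu^h(t+h,\cdot)\big\},\qquad t<1/h. \tag{3.1}$$

**Proposition 3.1.** *Every sequence $h\to0$ has a subsequence along which $u^h$ converges locally uniformly to a solution $u$, and*
$$0\le u_t\le \kappa/m+\kappa y,\qquad 0\le\delta y^2u_{yy}\le\kappa/m+\kappa y. \tag{3.2}$$

*Proof.* Backward induction shows that $u^h$ satisfies condition 1. Put $\phi=u^h(t+h,\cdot)$ and $\eta=\kappa h/m$. The function $P\phi$ takes values in $[0,1]$ and is $m$-Lipschitz. Hence, for $z\ge y$,
$$T\phi(z)+m(z-y)\ge(1-\eta)[P\phi(y)-m(z-y)]-\kappa hz+m(z-y)=(1-\eta)P\phi(y)-\kappa hy.$$
Jensen's inequality gives $P\phi\ge\phi$. Therefore,
$$P\phi(y)-h(\kappa/m+\kappa y)\le u^h(t,y)\le\phi(y)\le P\phi(y).$$
Thus both $(\phi-u^h(t,\cdot))/h$ and $(P\phi-\phi)/h$ lie in $[0,\kappa/m+\kappa y]$.

The first bound, together with condition 1, yields a subsequence that converges locally uniformly to a continuous function $u$. In the sense of distributions, the two quotients converge to $u_t$ and $\delta y^2u_{yy}-ryu_y$. This proves (3.2) and shows that $(T\phi-u^h(t,\cdot))/h\to\mathcal Au$.

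The convex functions $T\phi$ also converge to $u$, so their slopes converge locally uniformly for $y>0$. On a compact subset of $\{u_y>-m\}$, we eventually have $u^h\ge\mathcal ET\phi=T\phi$. On a compact subset of $\{u>g\}$, we eventually have $u^h=\mathcal ET\phi\le T\phi$. Condition 3 follows. ∎

Given any solution $u$, define
$$\alpha(t)=\max\{y\ge0:u(t,y)+my=u(t,0)\},\qquad \beta(t)=\inf\{y:u(t,y)=F(t)\}\le\infty,$$
and
$$v(t,w)=\inf_{y\ge0}\{u(t,y)+wy\},\qquad 0\le w\le m. \tag{3.3}$$
The function $\alpha$ is upper semicontinuous and satisfies $\alpha\le\bar F/m$. Also, $u_y>-m$ exactly when $y>\alpha(t)$, and $v(t,m)=u(t,0)\ge p(t)$. For $w>0$, the infimum in (3.3) is attained at some $y\le\bar F(t)/w$, so $v$ is continuous there.

**Lemma 3.2.** *We have $v(t,0)=F(t)$. On the open set*
$$\mathcal C=\{\alpha(t)<y<\beta(t)\}=\{-m<u_y<0\},$$
*the function $u$ is smooth and solves $\mathcal Au=0$, and*
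$$0<\delta y\,u_{yy}\le\kappa+ru_y. \tag{3.4}$$

*Proof.* Suppose that $v(t,0)=u(t,\infty)>F(t)$. Because $u$ is non-decreasing in time and $F$ is right-continuous, $u>g$ on $[t,t+h]\times(1/m,\infty)$ for some $h>0$. Test $\mathcal Au\ge0$ against translates of a fixed bump function in the variables $(t,\log y)$. The terms involving $u$ remain bounded as $y\to\infty$, while the term $-\kappa y$ tends to $-\infty$. This is a contradiction.

It follows that the two descriptions of $\mathcal C$ agree. Both parts of condition 3 apply on $\mathcal C$, so $\mathcal Au=0$ there, and $u$ is smooth by interior regularity for the heat equation. The upper bound in (3.4) follows from $u_t\ge0$.

The non-negative function $y^2u_{yy}$ solves the homogeneous equation. If it vanished at $(t,y)\in\mathcal C$, the strong maximum principle would make $u_y(t,\cdot)$ a negative constant on $(\alpha(t),\beta(t))$. That contradicts the continuity of $u_y$ if $\beta(t)<\infty$, and the boundedness of $u$ otherwise. ∎

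### 3.2. Optimal Investment on a Rung

Fix $t$ and $y>0$. For $s\ge t$, let
$$R_s=\max\Big\{\frac y{H_t},\ \sup_{t\le s'\le s}\frac{\alpha(s')}{H_{s'}}\Big\},\qquad Y_s=H_sR_s,\qquad L_s=\int_{[t,s]}H\,dR, \tag{3.5}$$
with $R_{t-}=y/H_t$. Then $dY=-rY\,ds-\theta Y\,dB+dL$ and $Y\ge\alpha$. Because $\alpha$ is upper semicontinuous, $R$ is right-continuous and $dL$ is carried by $\{s:Y_s=\alpha(s)\}$. For $k>0$, put
$$N^k_s=u(s,kY_s)-k\int_t^s\kappa Y_{s'}\,ds'+kmL_s.$$
In the next two lemmas, $t$ may be a stopping time and $y$ may be $\mathcal F_t$-measurable. Expectations are then conditional on $\mathcal F_t$.

**Lemma 3.3.** *$N^1$ is a local supermartingale that starts at $u(t,y)$. Each $N^k$ is a local submartingale up to any stopping time before which $(s,kY_s)\in\{u>g\}$.*

*Proof.* Let $u^\epsilon$ be a mollification of $u$ in the variables $(t,\log y)$ that uses only later times. Then $u^\epsilon\to u$ and $u^\epsilon_y\to u_y$ locally uniformly for $y>0$. The differential part of $\mathcal A$ has constant coefficients in these variables. Thus the functions $\mathcal Au^\epsilon$ are locally uniformly bounded. Their upper limit is non-positive at every point of $\{y>\alpha\}$, and their lower limit is non-negative at every point of $\{u>g\}$.

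Apply Itô's formula to $u^\epsilon(s,kY_s)$ and let $\epsilon\to0$ to obtain
$$N^k_s=u(t,ky)-\int_t^s\theta kY\,u_y(\cdot,kY)\,dB+k\int_{[t,s]}(m+D^k)\,dL+\Gamma^k_s. \tag{3.6}$$
Here $D^k_s\ge-m$ is the mean of $u_y(s,\cdot)$ over $[kY_{s-},kY_s]$, and $\Gamma^k$ is the limit in probability of $\int\mathcal Au^\epsilon(s,kY_s)\,ds$. By Fatou's lemma, $\Gamma^k$ is non-decreasing as long as $(s,kY_s)\in\{u>g\}$. This proves the second assertion.

If $k>1$, then $kY>\alpha$ at all times, so $\Gamma^k$ is non-increasing. All other terms in (3.6) converge as $k\downarrow1$; hence $\Gamma^1$ is non-increasing too. Finally, $m+D^1=0$ almost everywhere with respect to $dL$. ∎

From now on, a payoff or value evaluated at an infinite stopping time is read as $1$.

**Lemma 3.4.** *For every wealth process $W$ with consumption $C$ and every stopping time $\rho\in[t,\tau_0]$,*
$$\mathbf E\big[u(\rho,Y_\rho)+Y_\rho W_\rho\big]\le u(t,y)+yW_t+\mathbf E\Big[\int_t^\rho(\kappa-C)^+Y\,ds+\int_{[t,\rho]}(W-m)^+dL\Big]. \tag{3.7}$$
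*In particular, if $W_t>0$, and if $W\le m$ and $C\ge\kappa-\Delta$ on $[t,\rho]$ for a constant $\Delta\ge0$, then*
$$\mathbf E\,v(\rho,W_\rho)\le v(t,W_t)+\frac{\Delta}{W_t}\,\mathbf E\int_t^\rho\bar Y_s\,ds. \tag{3.8}$$

*Proof.* We have $d(YW)=R_-\,d(HW)+W\,dL$. By Lemma 3.3,
$$u(s,Y_s)+Y_sW_s-\int_t^s(\kappa-C)Y\,ds'-\int_{[t,s]}(W-m)\,dL$$
is a local supermartingale up to $\tau_0$. Localization, Fatou's lemma, and the bound $u\ge F$ give (3.7).

For (3.8), let $y$ exceed the smallest minimizer in (3.3) by $\epsilon$. Then $Y_s\le\bar Y_s/W_t+\epsilon H_s/H_t$, and we let $\epsilon\to0$. ∎

**Theorem 3.5.** *Each rung has exactly one solution $u$, and its value is $v$. Suppose that $0<w\le m$ and $w<\kappa\bar a(t)$. Then $w=-u_y(t,y)$ for some $y>0$, and an optimal wealth process is*
$$W_s=-u_y(s,Y_s),\qquad t\le s\le\tau:=\inf\{s\ge t:u(s,Y_s)=g(s,Y_s)\}. \tag{3.9}$$
*If $\tau$ is finite, the agent is ruined or leaves the rung at that time. Until then, she consumes at exactly the rate $\kappa$ and invests*
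$$\pi_s=\frac{\mu-r}{\sigma^2}\,Y_s\,u_{yy}(s,Y_s)\,\mathbf 1_{\{W_s<m\}}\le\frac{2(\kappa-rW_s)}{\mu-r}. \tag{3.10}$$
*Moreover, $v(s,W_s)$ is a martingale up to $\tau$.*

*Proof.* By (3.8) with $\Delta=0$, no strategy earns more than $v$. If $w\ge\kappa\bar a(t)$, then the *safe strategy* $\pi=0$, $C=\max\{\kappa,rW\}$ earns $1$, so $v=1$. We treat the remaining states in three steps. In the first two, $y>0$ is arbitrary.

*Step 1: (3.9) defines a wealth process.* The process $W$ is continuous, because a jump of $Y$ starts and ends in $(0,\alpha(s)]$. Let $\rho_n$ be the first time that $(u-g)(s,Y_s)\le1/n$ or $s+Y_s+L_s\ge n$.

We claim that $\rho_n\uparrow\tau$. If the limit $\rho$ is finite, then lower semicontinuity shows that $u-g$ vanishes at $(\rho,Y_{\rho-})$ or at $(\rho,Y_\rho)$. The first case implies the second, because $u-g$ is non-increasing in $y$ on $[0,\alpha(\rho)]$. This proves the claim.

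Jumps of $Y$ and $L$ are at most $1/m$, so both processes are bounded up to $\rho_n$. The function $u-g$ is $m$-Lipschitz in $y$. Hence, for $|k-1|<1/(mn^2)$, we have $(s,kY_s)\in\{u>g\}$ before $\rho_n$. By Lemma 3.3, $N^1$ is a martingale and $N^k-N^1$ is a submartingale up to $\rho_n$. Divide by $k-1$ and let $k\to1$ from each side. The limit is both a submartingale and a supermartingale, so
$$\Xi_s:=Y_sW_s+\int_t^s\kappa Y\,ds'-mL_s$$
is a martingale up to $\rho_n$.

Because $W=m$ almost everywhere with respect to $dL$, we obtain
$$R_-\,[\,d(HW)+\kappa H\,ds\,]=d\Xi.$$
Since $W$ is bounded, $HW+\int\kappa H\,ds$ is a martingale up to $\tau$. Thus $W$ solves (2.1) with $C=\kappa$ and some $\pi$. Itô's formula identifies $\pi$ on $\mathcal C$, and the occupation-time formula gives $\pi=0$ a.e. on $\{W=m\}$. The bound in (3.10) follows from (3.4), which by continuity also gives $rW\le\kappa$ throughout.

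*Step 2: The process is optimal.* The process $v(s,W_s)=u(s,Y_s)+Y_sW_s=N^1_s+\Xi_s$ is continuous and bounded, so it is a martingale up to $\tau$. Before $\tau$, we have $Y<\beta$, and hence $W>0$. At a finite $\tau$, there are two possibilities:

* $Y_\tau\ge\beta(\tau)$, so that $W_\tau=0$ and $v=F(\tau)$;
* $u=p(\tau)-mY_\tau$, so that $Y_\tau=\alpha(\tau)$, $W_\tau=m$, and $v=p(\tau)$.

On $\{\tau=\infty\}$, the martingale tends to $1$. The expected payoff is therefore $v(t,W_t)$.

*Step 3: The initial wealth $w$ is attained.* Choose $T\in(t,\omega)$ with $\kappa a(T-t)>w$; in particular, $\kappa>rw$. A constant positive investment keeps wealth in $(0,m)$ for any given length of time with positive probability. By (3.8), $u(s,0)>F(s)$ for all $s<\omega$. Because $\{u>F\}$ is open, $\beta$ is bounded away from zero on $[t,T]$.

Let $\rho$ be the smaller of $T$ and the first time that $W\in\{0,m\}$, and let $A=\{W_\rho=0\}$. By Step 1,
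$$W_t=\mathbf E^{\mathbf Q}\big[\kappa a(\rho-t)+e^{-r(\rho-t)}W_\rho\big].$$
Off $A$, the bracket is at least $w+\eta(\rho-t)$, in which
$$\eta=\min\Big\{(\kappa-rw)e^{-rT},\ \frac{\kappa a(T-t)-w}{T-t}\Big\}>0.$$
On $A$, we have $yH_\rho/H_t\ge\beta(\rho)$. This requires the $\mathbf Q$-Brownian motion $B_s+\theta s$ to move by at least some $K(y)$, with $K(y)\to\infty$ as $y\to0$. Wald's identity gives $\mathbf Q(A)\le\mathbf E^{\mathbf Q}[\rho-t]/K(y)^2$. Consequently, for small $y$,
$$W_t-w\ge\Big(\eta-\frac{w+\eta T}{K(y)^2}\Big)\mathbf E^{\mathbf Q}[\rho-t]\ge0.$$
The function $-u_y(t,\cdot)$ is continuous and tends to zero at infinity, so it takes the value $w$.

Thus $v$ is the value of the rung. Uniqueness follows from $u(t,y)=\max_{0\le w\le m}\{v(t,w)-wy\}$. ∎

**Remark 3.1.** By uniqueness, the scheme (3.1) converges as $h\to0$. The optimal strategy is described by two curves and a set of ages. The agent is ruined when $Y$ reaches $\beta$. When $Y$ reaches $\alpha$, she leaves the rung if her age lies in $\{s:v(s,m)=p(s)\}$; otherwise, $Y$ is reflected. The proof requires neither curve to be continuous.

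## 4. Solving for $\psi$ under a General Ratchet

Section 4.1 contains a verification theorem. In Section 4.2, we construct $V$ and an optimal strategy by stacking rungs. In Section 4.3, we derive the equation that holds when wealth is at its maximum.

### 4.1. Verification Theorem

**Theorem 4.1.** *Let $\bar V(t,w,m)$ be defined for $t\ge t_0$, $m\ge m_0>0$, and $0\le w\le m$. Suppose that*

*(i) for each $m$, $\bar V(\cdot,\cdot,m)$ is the value of a rung with consumption $c(m)$ and ceiling $m$;*

*(ii) $\bar V(t,m,m+h)\le\bar V(t,m,m)+o(h)$ as $h\downarrow0$, uniformly in $t$ and locally uniformly in $m$.*

*Then $V\le\bar V$ on this domain.*

*Proof.* Take a process admissible from $(t,w,m)$ with $w>0$. Fix $b>m$, and let $h=(b-m)/n$ and $m_i=m+ih$. Let $\rho_{-1}=t$, and for $0\le i\le n$, let $\rho_i$ be the first time that $W\in\{0,m_i\}$.

On $[\rho_{i-1},\rho_i]$, we have $W\le m_i$ and $C\ge c(m_i)-Kh$, in which $K$ is a Lipschitz constant for $c$ on $[m,b]$. Apply (3.8) to $\bar V(\cdot,\cdot,m_i)$ on each of these intervals, and use (ii) to pass from one interval to the next. By (2.3),
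$$\mathbf E\,F(\rho_n)\le\bar V(t,w,m)+Kh\Lambda/w+n\,o(h).$$
The left side depends on $b$ but not on $n$. Let $n\to\infty$ and then $b\to\infty$. ∎

### 4.2. The Minimum Probability of Ruin and an Optimal Strategy

Fix $n\ge2$ and let $m_i=i/n$. For $i=n^2,n^2-1,\dots,2$, let $u_i$ and $v_i$ be the solution and the value of the rung
$$\big(c(m_{i-1}),\,m_i,\,p_i\big),\qquad p_{n^2}\equiv1,\qquad p_i=v_{i+1}(\cdot,m_i)\ \text{ for } i<n^2. \tag{4.1}$$
Each can be computed from (3.1). For $m_{i-1}\le m<m_i$, set $V^n(t,w,m)=v_i(t,w)$ and $u^n(t,y,m)=u_i(t,y)$.

The *ladder process* follows the optimal process (3.9) on its current rung $I_s$, or the safe strategy where that applies. On leaving rung $i$, it restarts on rung $i+1$ with wealth $m_i$. By Theorem 3.5 and (4.1), $v_{I_s}(s,W_s)$ is a martingale until ruin or departure from the top rung.

**Theorem 4.2.**

*(a) $V^n\to V$ locally uniformly on $\{0<w\le m\}$.*

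*(b) $V$ is non-increasing in $m$. For each $m$, $V(\cdot,\cdot,m)$ is the value of the rung $(c(m),m,p(\cdot,m))$, in which $p(t,m)=V(t,m,m)$. The corresponding solution $u(t,y,m)$ is locally Lipschitz in all three variables. Moreover, $V$ is the smallest function that satisfies the hypotheses of Theorem 4.1.*

*(c) For $0<w<\min\{m,c(m)\bar a(t)\}$, the function $\psi$ is smooth in $(t,w)$, with $\psi_w<0<\psi_{ww}$, and*
$$0<\pi^*(t,w,m):=-\frac{\mu-r}{\sigma^2}\,\frac{\psi_w}{\psi_{ww}}\le\frac{2(c(m)-rw)}{\mu-r}. \tag{4.2}$$

*(d) Set $\pi^*=0$ at all other states. From each initial state, equation (2.1) with $C_s=c(M_s)$ and $\pi_s=\pi^*(s,W_s,M_s)$ has a weak solution that is optimal.*

*Proof. Step 1: $V\le V^n$.* Take an admissible process with $m_{i-1}\le m<m_i$. Until wealth exceeds $m_i$, inequality (3.8) applies to $v_i$ with $\Delta=0$. At that time, $v_i\ge p_i=v_{i+1}$, and from then on, consumption is at least $c(m_i)$. Repeat this argument up to the top rung, whose payoff is $1$.

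*Step 2: Compactness.* Let $i<j$. We claim that $v_j\le v_i$ on $[0,m_i]$ and that
$$u_j-\frac{m_j-m_i}{m_i}\le u_i\le u_j+\big(c(m_{j-1})-c(m_{i-1})\big)\Big(\frac yr+\frac\Lambda{m_j}\Big). \tag{4.3}$$

For the first claim, it suffices to take $j=i+1$. Run the optimal process of rung $i+1$ until the time $\rho$ at which it reaches $0$ or $m_i$. By (3.8),
$$v_{i+1}(t,w)=\mathbf E\,v_{i+1}(\rho,W_\rho)\le\mathbf E\,v_i(\rho,W_\rho)\le v_i(t,w).$$
The left inequality in (4.3) follows, because the concave function $v_j$ has slope at most $1/m_i$ on $[m_i,m_j]$.

For the right inequality, run the ladder process from rung $i$ until the time $\rho$ of ruin or entry into rung $j$. Then $v_i(t,w)=\mathbf E\,v_j(\rho,W_\rho)$. Apply (3.7) for rung $j$, use $Y_s\le yH_s/H_t+\bar Y_s/m_j$, subtract $wy$, and maximize over $w$.

By (3.2) and (4.3), a subsequence of $u^n$ converges locally uniformly to a locally Lipschitz function $u$. By convexity, the $y$-derivatives converge too. We check that $u(\cdot,\cdot,m)$ is the solution for the rung $(c(m),m,u(\cdot,0,m))$. Conditions 1 and 2 pass to the limit. For this rung,
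$$\{u>g\}=\{u>F\}\cap\{u_y>-m\}.$$
A compact subset of either set in condition 3 therefore lies eventually in the corresponding set for $u^n$, and condition 3 passes to the limit as well.

Let $v(t,w,m)$ be the transform (3.3) of $u$. Then $V^n\to v$ locally uniformly for $w>0$ along the subsequence. Also, $v$ is non-increasing in $m$, and $V\le v$.

If $0<w<\min\{m,c(m)\bar a(t)\}$, then Theorem 3.5 and Lemma 3.2 give a unique $y$ with $-u_y(t,y,m)=w$. The point $(t,y)$ lies in $\mathcal C$, so $v$ is smooth in $(t,w)$, with $v_w=y$ and $v_{ww}=-1/u_{yy}$. Define $\pi^*=(\mu-r)yu_{yy}/\sigma^2$ at these states and $\pi^*=0$ elsewhere. By (3.4), $\pi^*$ satisfies the bounds in (4.2).

*Step 3: A limiting wealth process.* By Remark 2.1, we may assume that $0<w<c(m)\bar a(t)$. Let $W^n$ be the ladder process, frozen at ruin or at departure from the top rung. Let $\pi^n$ be its investment, and let $M^n$ be its running maximum, started at $m$.

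Because $rW\le\kappa$ on each rung, the process consumes at exactly the rate $c(m_{I_s-1})$ until it is frozen. Also,
$$|M^n_s-m_{I_s-1}|\le1/n,\qquad 0\le\pi^n_s\le 2c(M^n_s)/(\mu-r).$$
The process $HW^n$ is a non-negative supermartingale, so the variables $M^n_T$ are bounded in probability for each $T$.

Let $Z^n=\int\sigma\pi^n\,dB$. The preceding bounds show that the laws of
$$\big(W^n,\ B,\ Z^n,\ \langle Z^n\rangle,\ \langle Z^n,B\rangle\big)$$
are tight. Pass to a subsequence, and use Skorokhod's representation to obtain almost sure, locally uniform convergence. In the filtration generated by the limit, $B$ is a Brownian motion, $Z$ is a local martingale, and the last two coordinates are their brackets (Jacod and Shiryaev, 2003, Sections VI.6 and IX.1).

Let $\zeta$ be the first time that the limit $W$ reaches zero or the safe level. Before $\zeta$,
$$dW_s=[rW_s-c(M_s)]\,ds+\theta\,d\langle Z,B\rangle_s+dZ_s.$$
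At a time $s<\zeta$ with $W_s<M_s$, the dual point lies in $\mathcal C$. Interior estimates for the heat equation give convergence of $u^n_{yy}$ near that point, so $\pi^n_s\to\pi^*(s,W_s,M_s)$. On the open set of such times, dominated convergence yields
$$d\langle Z\rangle=(\sigma\pi^*)^2\,ds,\qquad d\langle Z,B\rangle=\sigma\pi^*\,ds.$$
On $\{W=M\}$, the occupation-time formula for $M-W$ gives $d\langle Z\rangle=0$, so the same identities hold there. Hence $Z=\int\sigma\pi^*\,dB$ up to $\zeta$. If the safe level is reached at $\zeta$, continue with $\pi=0$. This produces an admissible weak solution.

*Step 4: Optimality.* Let $\rho_j$ be the first time that $\max\{s,M_s,1/W_s\}\ge j$. For all but countably many real $j$, this time is almost surely a continuous functional of the limiting path. The bounded martingales $v_{I_s}(s,W^n_s)$, stopped at the corresponding times, therefore converge. Thus $v(s,W_s,M_s)$ is a martingale up to $\rho_j\wedge\zeta$.

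Let $j\to\infty$. If $\zeta$ is the time of ruin, then for large $j$,
$$v(\rho_j,W_{\rho_j},M_{\rho_j})\le v(\zeta,W_{\rho_j},m)\longrightarrow F(\zeta).$$
In every other case, $F(\tau_0)=1$. It follows that $v(t,w,m)\le\mathbf E\,F(\tau_0)\le V(t,w,m)$.

Hence $v=V$, the constructed process is optimal, and the whole sequence $V^n$ converges. Finally, $V$ satisfies the hypotheses of Theorem 4.1, so it is the smallest function that does. ∎

**Remark 4.1.** The right side of (4.2) is the investment that maximizes the ratio of drift to variance. It is the optimal investment for an agent who never dies; see Pestien and Sudderth (1985) and Angoshtari et al. (2016b). No ratchet or mortality law considered here calls for a larger position.

If consumption rises in finitely many steps, no limit is needed.

**Corollary 4.3.** *Suppose instead that $c=c_i$ on $(m_{i-1},m_i]$ for $1\le i<N$ and that $c=c_N$ above $m_{N-1}$, with $m_0=0$ and $0<c_1<\dots<c_N$. Choose $m_N>\max\{m_{N-1},c_N/r\}$, and form the rungs $(c_i,m_i,p_i)$ with $p_N\equiv1$ and $p_i=v_{i+1}(\cdot,m_i)$. If $m\in(m_{i-1},m_i]$, $0<w\le m$, and $w<c_i\bar a(t)$, then $V(t,w,m)=v_i(t,w)$, and the ladder process is optimal.*

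*Proof.* Step 1 above gives $V\le v_i$. It remains to show that the ladder process is admissible. It never reaches $m_N$, because $rW\le c_N$.

If it leaves rung $j$ at time $s$, then $\alpha(s)=Y_s>0$, so $v_j(s,\cdot)$ is strictly increasing on $[0,m_j]$. Hence $m_j\le c_j\bar a(s)<c_{j+1}\bar a(s)$. The process thus enters the next rung at a point of $\mathcal C$, where its investment is continuous and positive. It exceeds $m_j$ immediately, so it consumes $c(M)$ at almost every time. ∎

### 4.3. The Equation at the Maximum

We return to a locally Lipschitz ratchet. By Theorem 4.2(b), the function $p(t,m)=V(t,m,m)$ determines all of $V$. Let $\alpha(t,m)$ be the lower curve of the rung $(c(m),m,p(\cdot,m))$. By conjugacy, $\alpha(t,m)=V_w(t,m-,m)$.

**Theorem 4.4.** *For almost every $(t,m)$ with $m<c(m)\bar a(t)$,*
$$\max\Big\{p_m(t,m),\ \frac{p_t(t,m)}{c(m)-rm}\Big\}=\alpha(t,m). \tag{4.4}$$

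*Proof.* By Rademacher's theorem, it suffices to consider a point $(t_0,m_0)$, with $t_0>0$, at which $u(\cdot,y,\cdot)$ is differentiable for every rational $y\ge0$. Note that $p=u(\cdot,0,\cdot)$. Put $k=c(m_0)-rm_0>0$.

Monotonicity in $m$ gives $p(t_0,m_0-h)\ge V(t_0,m_0-h,m_0)$, so $p_m\le\alpha$. Inequality (3.8) with $\pi=0$ gives $p(t_0-h,m_0)\ge V(t_0,m_0-kh+o(h),m_0)$, so $p_t\le k\alpha$.

Suppose that both inequalities are strict. Choose $z$ and a rational $y$ with $\max\{p_m,p_t/k\}<z<y<\alpha$. The function $u(t,y,m)+my-p(t,m)$ is non-negative and vanishes at $(t_0,m_0)$, so its gradient vanishes there. Because $V\le u+wy$, there is an $\eta>0$ such that, for nearby $t\ge t_0$ and $m\ge m_0$,
$$V(t,w,m)\le p(t_0,m_0)+(zk-3\eta)(t-t_0)+z(w-m_0)-(y-z)(m-w).$$
Choose $K$ with $\delta z^2/(2K)<\eta$. Let $\phi$ be the right side with its last term replaced by $-K(m-w)^2$. For such $t$ and $m$, in a small neighborhood of $(t_0,m_0,m_0)$, we have $V\le\phi$.

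Now $\phi_m=0$ when $w=m$. Under any investment, the drift of $\phi(s,W_s,M_s)$ is at most
$$zk-3\eta-(c(m)-rw)\phi_w+\frac{\delta\phi_w^2}{2K},$$
which is less than $-\eta$ if the neighborhood is small enough. Run the optimal process from $(t_0,m_0,m_0)$ until it leaves the neighborhood at a time $\rho>t_0$. By Step 4 above,
$$p(t_0,m_0)=\mathbf E\,V(\rho,W_\rho,M_\rho)\le p(t_0,m_0)-\eta\,\mathbf E[\rho-t_0],$$
a contradiction. ∎

**Remark 4.2.** Formally, $p_m=\alpha$ is the condition $\psi_m(t,m,m)=0$, which applies when a raise is accepted. The equality $p_t=(c(m)-rm)\alpha$ is the Hamilton–Jacobi–Bellman equation with no risky investment, which applies when it is declined. We do not claim that (4.4) alone determines $p$. The characterization is given by parts (a) and (b) of Theorem 4.2.

## 5. The Case for which Declining Every Raise is Optimal

Let $V^\circ(\cdot,\cdot,m)$ be the value of the rung $(c(m),m,0)$. The process (3.9) never leaves this rung, because $u(s,0)>0$ for all $s$. For an exponential lifetime, $1-V^\circ(0,w,m)$ is the function $\Psi$ of Bayraktar and Young (2008, Section 4.1). In this section, we give an explicit condition under which $V=V^\circ$.

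**Theorem 5.1.** *Let $0<q\le1$, and suppose that $c(m)/m^q$ is non-decreasing on $[m_0,\infty)$. If $q<1$, suppose also that $F$ has a density $f$ on $[t_0,\infty)$ and that $e^{\lambda_qt}f(t)$ is non-increasing there, in which*
$$\lambda_q=(1-q)\Big(r+\frac\delta q\Big). \tag{5.1}$$
*Then $V=V^\circ$ for $t\ge t_0$ and $m\ge m_0$. Below the safe level, the process (3.9), which never exceeds $m$, is optimal. For each $q<1$, the theorem fails if $\lambda_q$ is replaced by any smaller positive number.*

*Proof.* Theorem 3.5 and Remark 2.1 give $V\ge V^\circ$. For the reverse inequality, we check condition (ii) of Theorem 4.1. Nothing above requires $F(0)=0$, so we may shift time and take $t_0=0$. Fix the rung $(c(m),m,0)$ and write $\lambda=\lambda_q$. The first two steps are needed only if $q<1$.

*Step 1: $e^{\lambda t}\alpha(t)$ is non-increasing.* For $l>0$, define
$$\tilde F(t)=1-e^{\lambda l}\bar F(t+l),\qquad \tilde u(t,y)=1-e^{\lambda l}\big[1-u(t+l,e^{-\lambda l}y)\big].$$
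Then $\tilde F$ has density at most $f$, and $\tilde u$ is the solution for the same rung with $\tilde F$ in place of $F$.

In the scheme (3.1), the function $U=u^h-F$ equals $\bar F$ for $t\ge1/h$, and before that time it satisfies
$$U(t,\cdot)=\big[F(t+h)-F(t)+\mathcal ETU(t+h,\cdot)\big]^+.$$
Define $\tilde U$ similarly. The inequalities $U\ge\tilde U$ and $U_y\le\tilde U_y\le0$ hold at the terminal times, and each operation in the recursion preserves them. In the limit, $u_y\le\tilde u_y$. Hence $e^{\lambda l}\alpha(t+l)\le\alpha(t)$.

*Step 2: If $y>\alpha(t)$, then $\mathbf E\,L_\infty\le yq/(1-q)$.* Because $H_s=\mathbf E[\int_s^\infty rH\,ds'\mid\mathcal F_s]$, we have
$$y+\mathbf E\,L_\infty=r\,\mathbf E\int_t^\infty Y_s\,ds.$$
By Step 1 and (3.5), the right side is at most
$$y\int_0^\infty re^{-rs}\,\mathbf E^{\mathbf Q}\exp\Big(\sup_{s'\le s}X_{s'}\Big)\,ds,\qquad X_s=-\lambda s-\log H_s.$$
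Under $\mathbf Q$, $X$ is a Brownian motion with drift $r-\lambda-\delta$ and variance rate $2\delta$. Its maximum up to an independent exponential time of rate $r$ is exponentially distributed, and the parameter is the positive root $\nu$ of
$$\delta\nu^2+(r-\lambda-\delta)\nu=r.$$
By (5.1), $\nu=1/q$. The bound therefore equals $y/(1-q)$, as required.

*Step 3: Verification.* Let $x>1$, and take an optimal process for $V^\circ(t,m,xm)$. Multiply it by $c(m)/c(xm)\le x^{-q}$. The resulting process has the same time of ruin and consumes at least $c(m)$. It starts at or below $mx^{-q}$ and never exceeds $mx^{1-q}$.

Apply (3.7) to this process and let $y\downarrow\alpha(t)$. For $q<1$, Step 2 gives
$$V^\circ(t,m,xm)\le V^\circ(t,m,m)+m\alpha(t)\Big[x^{-q}-1+\frac q{1-q}\big(x^{1-q}-1\big)\Big].$$
The bracket is $O((x-1)^2)$, and $m\alpha\le1$. For $q=1$, the integral against $dL$ in (3.7) vanishes, and $V^\circ(t,m,xm)\le V^\circ(t,m,m)$. In both cases, Theorem 4.1 gives $V\le V^\circ$.

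*Step 4: Sharpness.* Let the lifetime be exponential with rate $\lambda'>0$, let $c(m)=m^q$, and let $\hat m$ solve $c(\hat m)=r\hat m$. Suppose that $V=V^\circ$. By Theorem 4.2(b), $\Psi$ is non-decreasing in $m$.

For $m<\hat m$, Bayraktar and Young (2008, proof of Theorem 4.2) compute that $\Psi_m(m,m)\ge0$ if and only if $c(m)-mc'(m)\le\lambda'/y_0$, in which $y_0=-\Psi_w(0,m)$. Their equations (4.13) and (4.14) give $c(m)y_0\to\gamma r$ as $m\uparrow\hat m$. Here $\gamma>1$ is the larger root of
$$rx^2-(r+\lambda'+\delta)x+\lambda'=0.$$
Thus $1-q\le\lambda'/(\gamma r)$, which is the smaller root. The quadratic is therefore non-negative at $1-q$, and this is equivalent to $\lambda'\ge\lambda_q$. ∎

**Example 5.1.** Suppose that $c(m)$ is proportional to $m$, as in Dybvig (1995), and that wealth starts below the safe level. Theorem 5.1 applies with $q=1$ to every lifetime with finite mean. Under the optimal strategy (3.9), ruin occurs the first time that
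$$\max\Big\{y\frac{H_s}{H_t},\ \sup_{t\le s'\le s}\alpha(s')\frac{H_s}{H_{s'}}\Big\}\ge\beta(s).$$
Because $H$ is a negative power of the risky asset's price times a function of time, this is an age-adjusted trailing stop. It has the form of the CUSUM rule of Page (1954), with moving boundaries. The ceiling on wealth plays the role of the bound on detection delay in Lorden (1971) and Moustakides (1986).

**Example 5.2.** Let $c(m)=km^q$ with $k>0$ and $0<q<1$, and let the hazard rate at age $t$ be the Gompertz rate $b^{-1}e^{(t-t^*)/b}$. Then $-f'/f$ equals the hazard rate minus $1/b$. By Theorem 5.1, it is optimal for an agent below the safe level to decline every raise from the age
$$t^*+b\log(1+b\lambda_q)$$
onward. For $r=\delta=0.02$, $q=1/2$, $t^*=88$, and $b=9.5$, this age is about $90.4$.

By contrast, fix $0<w\le m<c(m)/r$ and let $t^*-t\to\infty$. A constant positive investment reaches the level at which $rW=c(M)$ with positive probability, so $V$ stays bounded away from zero. Next, choose $h$ with $c(m)a(h)>m$. An agent who never exceeds $m$ remains solvent for a further $h$ years with conditional $\mathbf Q$-probability at most $m/(c(m)a(h))<1$. By the Cauchy–Schwarz inequality, the corresponding physical probability is also bounded away from $1$. Hence $V^\circ\to0$.

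Under one and the same ratchet, then, an agent far enough from the modal age $t^*$ must accept raises with positive probability, while an old agent can optimally decline them all.
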